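# A Counting Proof of the Iteration Bound of Dinkelbach's Algorithm for 0-1 Fractional Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** A 0-1 fractional programming problem asks for the minimum of $\boldsymbol{cx}/\boldsymbol{dx}$ over a set $\Omega\subseteq\{0,1\}^n$ on which $\boldsymbol{dx}>0$. Matsui, Saruwatari and Shigeno proved that Dinkelbach's algorithm solves it in $\mathrm{O}(\log(nM))$ iterations when the entries of $\boldsymbol{c}$ and $\boldsymbol{d}$ are integers of absolute value at most $M$. We prove this theorem with no potential function and no estimate of the progress made in an iteration. A comparison of signs shows that the differences of successive solutions, with the last one omitted, have distinct subset sums, even when only their $\boldsymbol{c}$- and $\boldsymbol{d}$-values are recorded. Counting these sums gives the theorem. The same argument gives the bound $\mathrm{O}(n\log n)$ for real $\boldsymbol{c}$ and $\boldsymbol{d}$.

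## 1 0-1 Fractional Programming Problems

Many combinatorial problems ask for the best ratio of two linear quantities, such as cost and time. Minimum ratio spanning trees, circuits and assignments are familiar examples. They share the form

$$\begin{aligned} \text{FP:}\quad \text{minimize}\quad & \boldsymbol{cx}/\boldsymbol{dx}\\ \text{subject to}\quad & \boldsymbol{x}\in\Omega\subseteq\{0,1\}^n,\end{aligned}$$

where $\Omega$ is nonempty and $\boldsymbol{dx}>0$ for all $\boldsymbol{x}\in\Omega$. The row vectors $\boldsymbol{c}$ and $\boldsymbol{d}$ are integral unless stated otherwise. Put $C=\max\{1,|c_1|,\dots,|c_n|\}$, $D=\max\{1,|d_1|,\dots,|d_n|\}$ and $M=\max\{C,D\}$. We call $\boldsymbol{cx}/\boldsymbol{dx}$ the *ratio* of $\boldsymbol{x}$ and write $\lambda^*$ for the least ratio in $\Omega$.

The algorithm of Isbell and Marlow [4] and Dinkelbach [2] reduces FP to a sequence of subproblems

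$$\begin{aligned} \text{Q}(\lambda)\text{:}\quad \text{minimize}\quad & (\boldsymbol{c}-\lambda\boldsymbol{d})\boldsymbol{x}\\ \text{subject to}\quad & \boldsymbol{x}\in\Omega.\end{aligned}$$

Let $z(\lambda)$ be the optimal value of Q($\lambda$). Since $\boldsymbol{dx}>0$, the value $(\boldsymbol{c}-\lambda\boldsymbol{d})\boldsymbol{x}$ is negative, zero or positive according as the ratio of $\boldsymbol{x}$ is below, equal to or above $\lambda$.

Matsui, Saruwatari and Shigeno [5, Theorem 4] bounded the number of iterations by $\mathrm{O}(\log(nCD))=\mathrm{O}(\log(nM))$. They show that each iteration halves one of two quantities, and they prove a stopping threshold for each quantity.

The simplest earlier proof that we know is Radzik's [7, 8]. It rests on the inequality $h_{r+1}/h_r+g_{r+1}/g_r\le1$, where $h_r$ and $g_r$ are the values of $|z(\lambda)|$ and $\boldsymbol{dx}$ in iteration $r$ (see also [1, Lemma 3.1]). This inequality forces the product $h_rg_r$ to shrink by a factor of at least four in each iteration.

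There are also bounds that depend on $n$ alone. Radzik [8] obtained $\mathrm{O}(n^2\log^2n)$ with the help of a lemma of Goemans, and Wang, Yang and Zhang [9] improved this to $\mathrm{O}(n^2\log n)$. Dadush, Koh, Natura and Végh [1] reached $\mathrm{O}(n\log n)$ for a modified algorithm with a look-ahead step.

In this paper we prove the theorem of [5] by counting, without showing that any quantity shrinks geometrically. The proof consists of one short lemma and the pigeonhole principle, and it relies on none of the results above. The lemma also gives the bound $\mathrm{O}(n\log n)$ for the unmodified algorithm.

The ingredients are classical. Inequality (2) below is the usual monotonicity of parametric optimization. Separating subset sums by letting each term outweigh all later ones is the idea of a superincreasing sequence (see, e.g., [6]). The final count is the elementary one from the distinct subset sums problem of Erdős and Moser [3]. What is new, to our knowledge, is that the steps of Dinkelbach's algorithm have this structure.

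## 2 Description of the Algorithm

**Dinkelbach's Algorithm**

**Step 1:** Choose $\lambda^1\ge\lambda^*$ and put $r=1$.

**Step 2:** Find an optimal solution $\boldsymbol{x}^r$ of Q($\lambda^r$), breaking ties arbitrarily.

**Step 3:** If $z(\lambda^r)=0$, return $\boldsymbol{x}^r$. Otherwise let $\lambda^{r+1}$ be the ratio of $\boldsymbol{x}^r$, increase $r$ by one, and repeat from Step 2.

The version in [5] also requires $\lambda^1\le nC$. We do not need this condition.

In iteration $r$, some feasible solution has ratio at most $\lambda^r$: an optimal solution of FP if $r=1$, and $\boldsymbol{x}^{r-1}$ otherwise. Hence $z(\lambda^r)\le0$. If $z(\lambda^r)=0$, then $\boldsymbol{x}^r$ has ratio $\lambda^r$ and no ratio is smaller, so the output is optimal. If $z(\lambda^r)<0$, then $\lambda^{r+1}<\lambda^r$. As there are finitely many ratios, the algorithm stops after some number $k$ of iterations, and

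$$\lambda^1>\lambda^2>\cdots>\lambda^k. \tag{1}$$

## 3 Analysis of the Algorithm

We may assume $k\ge3$. Put $m=k-2$, and define

$$\boldsymbol{y}^j=\boldsymbol{x}^{j+1}-\boldsymbol{x}^j\quad(1\le j\le m),\qquad \boldsymbol{y}(I)=\sum_{j\in I}\boldsymbol{y}^j\quad(I\subseteq\{1,\dots,m\}).$$

The function $\lambda\mapsto(\boldsymbol{c}-\lambda\boldsymbol{d})\boldsymbol{y}^j$ is affine. It is nonpositive at $\lambda^{j+1}$, where $\boldsymbol{x}^{j+1}$ is optimal, and nonnegative at the larger point $\lambda^j$, where $\boldsymbol{x}^j$ is optimal. Therefore

$$(\boldsymbol{c}-\lambda\boldsymbol{d})\boldsymbol{y}^j\ge0\quad\text{for all }\lambda\ge\lambda^j. \tag{2}$$

**Lemma 1** *The $2^m$ pairs $(\boldsymbol{cy}(I),\boldsymbol{dy}(I))$, $I\subseteq\{1,\dots,m\}$, are distinct.*

**Proof.** Suppose that two different sets $I$ and $J$ give the same pair. After deleting their common elements, we may assume that they are disjoint. Let $r$ be the least element of $I\cup J$, say $r\in I$, and put $\boldsymbol{w}=\boldsymbol{c}-\lambda^{r+1}\boldsymbol{d}$. By (1) and (2), $\boldsymbol{wy}^j\ge0$ for every $j>r$. Thus

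$$0\;\le\;\boldsymbol{wy}(J)\;=\;\boldsymbol{wy}(I)\;\le\;\boldsymbol{w}(\boldsymbol{y}^r+\cdots+\boldsymbol{y}^m)\;=\;\boldsymbol{wx}^{k-1}-\boldsymbol{wx}^r.$$

But $\boldsymbol{x}^r$ has ratio $\lambda^{r+1}$, and $\boldsymbol{x}^{k-1}$ has the smaller ratio $\lambda^k$. So $\boldsymbol{wx}^r=0$ and $\boldsymbol{wx}^{k-1}<0$, a contradiction. //

**Theorem 2** *For integer vectors $\boldsymbol{c}$ and $\boldsymbol{d}$, Dinkelbach's algorithm solves* FP *in at most $2+4\log_2(12nM)$ iterations.*

**Proof.** The entries of $\boldsymbol{y}(I)$ are integers in $[-m,m]$, so $\boldsymbol{cy}(I)$ and $\boldsymbol{dy}(I)$ are integers in $[-mnM,mnM]$. By Lemma 1,

$$2^m\le(2mnM+1)^2\le(3mnM)^2.$$

Taking square roots and using $m/4\le2^{m/4}$, we get $2^{m/4}\le12nM$. //

Since $M\le CD\le M^2$, this is the bound $\mathrm{O}(\log(nCD))=\mathrm{O}(\log(nM))$ of [5, Theorem 4]. It holds for every starting value allowed there and every way of breaking ties.

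## 4 Discussion

We first compare the proof with Radzik's, which is also short. After the facts in Section 2, a proof along his lines needs four quantitative estimates:

1. the inequality $h_{r+1}/h_r+g_{r+1}/g_r\le1$, derived from optimality and the step length $h_r/g_r$;
2. the contraction $h_{r+1}g_{r+1}\le h_rg_r/4$, from the arithmetic-geometric mean inequality;
3. an upper bound on the initial value of the potential $h_rg_r$;
4. a lower bound on its nonzero values, obtained by examining the denominator of $z(\lambda^r)$, as in [5, Lemma 1].

Section 3 uses none of these. It never bounds the size of a parameter, of a step length or of a value of $z$, and it does no arithmetic with fractions. Inequality (2) and Lemma 1 use only signs and one telescoping sum. Integrality and the size of the data enter once, in counting the integer points of a square. Radzik's estimates do give a smaller constant and a rate of convergence, but the theorem of [5] requires neither.

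Because Section 2 and Lemma 1 do not use integrality, they remain valid for real data. Counting the vectors $\boldsymbol{y}(I)$ in place of the pairs then gives a bound that is independent of $M$.

**Corollary 3** *Let $\boldsymbol{c}$ and $\boldsymbol{d}$ be real vectors with $\boldsymbol{dx}>0$ on $\Omega\subseteq\{0,1\}^n$. Then Dinkelbach's algorithm solves* FP *in at most $2+2n\log_2(6n)$ iterations.*

**Proof.** By Lemma 1, the $2^m$ vectors $\boldsymbol{y}(I)\in\{-m,\dots,m\}^n$ are distinct. Hence $2^m\le(2m+1)^n\le(3m)^n$. Taking $n$th roots and using $m/(2n)\le2^{m/(2n)}$, we get $2^{m/(2n)}\le6n$. //

This improves the bound $\mathrm{O}(n^2\log n)$ of [9] by a factor of $n$. It matches the bound of [1] without changing the algorithm and without Goemans' lemma.

For integer data and the bases of a matroid, as in the minimum ratio spanning tree problem, [5] notes the bound $\mathrm{O}(\min\{n^2,\log(nCD)\})$. Theorem 2 and Corollary 3 together give $\mathrm{O}(\min\{n\log n,\log(nCD)\})$ iterations for every instance of FP with integer data.

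## References

[1] D. Dadush, Z. K. Koh, B. Natura, and L. A. Végh. An accelerated Newton–Dinkelbach method and its application to two variables per inequality systems. *Mathematics of Operations Research*, 48 pp.1934–1958, 2023. Lemma numbering follows arXiv:2004.08634.

[2] W. Dinkelbach. On nonlinear fractional programming. *Management Science*, 13 pp.492–498, 1967.

[3] P. Erdős. Problems and results in additive number theory. In *Colloque sur la Théorie des Nombres (Bruxelles, 1955)*, pp.127–137, 1956.

[4] J. R. Isbell and W. H. Marlow. Attrition games. *Naval Research Logistics Quarterly*, 3 pp.71–93, 1956.

[5] T. Matsui, Y. Saruwatari, and M. Shigeno. An analysis of Dinkelbach's algorithm for 0-1 fractional programming problems. Technical Report METR92-14, University of Tokyo, 1992.

[6] R. C. Merkle and M. E. Hellman. Hiding information and signatures in trapdoor knapsacks. *IEEE Transactions on Information Theory*, 24 pp.525–530, 1978.

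[7] T. Radzik. Newton's method for fractional combinatorial optimization. In *Proc. 33rd IEEE Symposium on Foundations of Computer Science*, pp.659–669, 1992.

[8] T. Radzik. Fractional combinatorial optimization. In D.-Z. Du and P. M. Pardalos, editors, *Handbook of Combinatorial Optimization*, Vol. 1, pp.429–478. Kluwer, 1998.

[9] Q. Wang, X. Yang, and J. Zhang. A class of inverse dominant problems under weighted $l_\infty$ norm and an improved complexity bound for Radzik's algorithm. *Journal of Global Optimization*, 34 pp.551–567, 2006.
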